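# On the Size of the Secret in Cache-Aided Multi-User Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much secrecy the placement phase needs in cache-aided multi-user private information retrieval, where $K$ users with caches of size $M$ are served by $S\ge2$ non-colluding databases holding $N$ files. In [C. Rajput and B. S. Rajan, arXiv:2212.12888], the caches are handed out by a secret uniform permutation, which takes $\log K!$ bits. We let the placement depend on an arbitrary secret key and ask for the least Shannon entropy of this key under perfect privacy. For $N=K\ge4$, distinct demands and rational $M$, we answer this at both ends of the memory range. For $0<M\le 1/K$, the least entropy at the cut-set rate $N(1-M)$ is $K\log\max\{1,\frac{SKM}{S-1}\}\pm O(\log K)$. Thus two databases attain the optimal non-private rate at $M=1/K$ with about one secret bit per user. For $N-1+\frac1S\le M<N$ and $0\le p\le1$, the least entropy at rate $(1-\frac MN)\frac{S}{S-1+p}$ is $pK\log K\pm O(K)$. The lower bounds hold for all placements, linear or not, while the schemes only permute a public list of caches. The small-cache result extends to $N<K$, with error $O(w+\log K)$, when the number of requests for each file is public and lies between $1$ and $w\le K/4$.

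**Index Terms:** Private information retrieval, coded caching, secret placement, key entropy.

## I. Introduction

Private information retrieval (PIR) allows a user to download a file from replicated databases without telling any one of them which file is wanted [2]. Its optimal rate was found by Sun and Jafar [3]. Zhang et al. [4] combined PIR with coded caching [5] in the problem of cache-aided multi-user PIR (MuPIR). In their model the databases know every cache, and their general scheme is the product design (PD). For a single user, caches known to the databases were treated in [6], and hidden caches were shown to help in [7], [8].

Rajput and Rajan [1] brought a hidden placement into MuPIR. A database broadcasts $K$ cache contents, and the users assign them among themselves by a secret uniform permutation. Combining this with the CFL (Chen, Fan, Letaief) scheme [9], they improve on the PD at one small cache size. The secret in their scheme has $\log K!\approx K\log K$ bits, which is enough to encrypt the whole demand vector.

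In this paper, we ask how large the secret really has to be. Secret caches are also used to hide demands from other users [10], and the leakage of such caches is studied in [11]. The randomness shared by the databases in PIR is studied in [12]. We are not aware of an earlier bound on the secret needed for the placement in MuPIR.

*Notations:* We write $[N]=\{1,\dots,N\}$, $A_{1:N}=(A_1,\dots,A_N)$, and $W_{-i}$ for all files other than $W_i$. The logarithm $\log$ is to base 2. All constants in $O(\cdot)$ are absolute.

### A. Cache-aided MuPIR with a secret placement

The files $W_1,\dots,W_N$ are independent and uniform, with $L$ bits each. Fix positive integers $h_1,\dots,h_N$ with sum $K$, called the *profile*, and let $w=\max_i h_i$. The demand vector $\theta=(d_1,\dots,d_K)$ is uniform on the set $\mathcal D$ of vectors in which each $i\in[N]$ occurs $h_i$ times. For $N=K$ we have $w=1$, and $\mathcal D$ is the set of distinct demands considered in [1].

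In the placement phase, the users share a finite random variable $\kappa$, the *key*, which is independent of the demands and the files. The cache $Z_k$ of user $k$ is a function of $(\kappa,W_{1:N})$ of at most $ML$ bits. The databases know the scheme but not $\kappa$. In a *permutation placement*, there is a public list $Y_1,\dots,Y_K$ of functions of the files, the key determines a permutation $\pi$ of $[K]$, and $Z_k=Y_{\pi(k)}$.

In the delivery phase, the users form queries $Q_{1:S}$ from $\theta$, $\kappa$ and fresh private randomness, independently of the files. Database $s$ broadcasts an answer $A_s$, which is a function of $(Q_s,W_{1:N})$. Its length of $\ell_sL$ bits is determined by $Q_s$. We require
$$H(W_{d_k}\mid \kappa,\theta,Q_{1:S},A_{1:S},Z_k)=0,\qquad I(\theta;Q_s,A_s,W_{1:N})=0$$
for all $k$ and $s$. The second condition holds if and only if $Q_s$ is independent of $\theta$. The rate is $R=\mathbb E\sum_s\ell_s$.

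Let $H^*(M,R)$ be the infimum of $H(\kappa)$ over all file sizes and all schemes with cache size $M$ and rate at most $R$. The randomness used during delivery is not counted, since it has no effect on the caches.

### B. Our contributions

For $0<M\le 1/K$, define
$$\rho=\min\Big\{1,\frac{S-1}{SKM}\Big\}.$$
Our results, all for $S\ge2$, are as follows.

- In Sections II and III, we prove that for $w\le K/4$ and rational $0<M\le1/K$,
$$H^*\big(M,N(1-M)\big)=K\log\frac1\rho\pm O(w+\log K).\tag{1}$$
The rate $N(1-M)$ is the cut-set bound [5], so it is optimal even without privacy.

- In Section IV, we prove that for $N=K$, rational $N-1+\frac1S\le M<N$ and $0\le p\le 1$,
$$\Big|H^*\Big(M,\big(1-\tfrac MN\big)\tfrac{S}{S-1+p}\Big)-pK\log K\Big|\le4K.\tag{2}$$

- Both upper bounds use permutation placements. Hence, in these ranges, no other way of hiding the caches improves the leading term.

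- In Section V, we compare with [1]. For $N=K$ and fixed $S\ge3$, the memory-rate point of [1] needs $K\log\frac S{S-1}\pm O(\log K)$ secret bits.

## II. A scheme for small caches

The idea is to split the CFL transmissions at random among the databases. Each database then learns only a few bits about each demand, and the key has to hide only these bits. We first illustrate this.

**Example 1.** Let $S=2$ and $N=K=3$. Split $W_i$ into $W_{i,1},W_{i,2},W_{i,3}$ and let $Y_j=W_{1,j}\oplus W_{2,j}\oplus W_{3,j}$. Let $\pi$ be a uniformly random *cyclic shift*. Suppose that the user who wants $W_i$ holds $Y_{j_i}$.

There are eight vectors $(c_1,c_2,c_3)$ with $c_i\ne j_i$ for all $i$. Six of them have exactly two equal entries, and the users choose one of these six uniformly. Database 1 sends $W_{i,c_i}$ and database 2 sends $W_{i,c_i'}$, for each $i$, where $\{j_i,c_i,c_i'\}=[3]$. Every user can decode, and $(M,R)=(1/3,2)$.

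The vector $c'$ is uniform on the same six vectors. Each of the 18 vectors with exactly two equal entries is consistent with one even and one odd permutation $(j_1,j_2,j_3)$. For every $\theta$, this permutation is uniform on one parity class. Hence each query is uniform on the 18 vectors, and the scheme is private with $\log3$ secret bits.

### A. The proposed scheme

Let $S\ge2$, $w\le K/4$, and let $0<M\le1/K$ be rational. We may assume $S\le K$. Indeed, if $S>K$ we use only $K$ databases, which increases $K\log(1/\rho)$ by at most $K\log\frac K{K-1}\le2$. Define
$$n=\min\big\{K-w,\ \lfloor (S-1)(1/M-K)\rfloor\big\}.$$
For each $i$, choose nonnegative integers $b_{1,i},\dots,b_{S,i}$, as equal as possible, with sum $K-h_i-n$. Their overall maximum $b$ satisfies
$$b\le\min\{K/2,\ (1-\rho)K+w\}.\tag{3}$$
To see this, note that $b\le\lceil (K-1-n)/S\rceil\le K/2$. If $n=K-w$, then $b\le w$. Otherwise $K-1-n<SK-(S-1)/M$, which gives $b\le(1-\rho)K+1$.

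**Subpacketization:** Let $\mathbb F$ be the field with $2^c\ge K$ elements, where $L=(S-1)c/M$ is an integer. Divide $W_i$ into subfiles $W_{i,1},\dots,W_{i,K}\in\mathbb F^{S-1}$, a part $U_i\in\mathbb F^n$, and a possibly empty tail. The choice of $n$ ensures that these fit in $L$ bits.

Fix distinct $\alpha_1,\dots,\alpha_K\in\mathbb F$. By $r$ *parities* of the subfiles $W_{i,j}$, $j\in X$, we mean the sums $\sum_{j\in X}\alpha_j^uW_{i,j}$ for $0\le u<r$. They determine any $r$ of these subfiles from the others.

**Placement phase:** Let $Y_j=\sum_iW_{i,j}$, which has $ML$ bits, and $Z_k=Y_{\pi(k)}$. The key is $\kappa=(\sigma,\pi)$, where $\sigma\in\{0,\dots,S\}$ is called the *mode*. Its distribution is given in Subsection II-B.

**Delivery phase:** Let $v=\theta\circ\pi^{-1}\in\mathcal D$, so that the holder of $Y_j$ wants file $v_j$. Put $G_i=\{j:v_j=i\}$.

A *pattern* for database $s$ is a tuple $C=(C_1,\dots,C_N)$ of subsets of $[K]$ with $|C_i|=b_{s,i}$. It is *compatible* with $v$ if $C_i\cap G_i=\emptyset$ for all $i$. A *pattern query* consists of a pattern $C$ and linear maps $\Phi_i:\mathbb F^{K(S-1)}\to\mathbb F^n$, $i\in[N]$. Its answer is
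$$\big(W_{i,j}\big)_{j\in C_i}\quad\text{and}\quad U_i+\Phi_i(W_{i,1},\dots,W_{i,K}),\qquad i\in[N].$$

Whatever its query, database 1 also sends, for each $i$, the tail of $W_i$ and $h_i-1$ parities of all $K$ subfiles of $W_i$. The queries are as follows.

- **Mode 0.** Independently for each $i$, partition $[K]\setminus G_i$ uniformly at random into sets $C_{0,i},C_{1,i},\dots,C_{S,i}$ of sizes $n,b_{1,i},\dots,b_{S,i}$. Choose the maps $\Phi_{S,i}$ uniformly and independently. For $s<S$ let $\Phi_{s,i}=\Phi_{S,i}+\Delta_{s,i}$, where $\Delta_{s,i}$ lists the $s$-th symbols of the $n$ subfiles indexed by $C_{0,i}$. Database $s$ receives the pattern query $(C_{s,i},\Phi_{s,i})_{i\in[N]}$. The masking is that of [2], [13].

- **Mode $s\ge1$.** Database $s$ receives a pattern compatible with $v$, drawn as in Subsection II-B, and independent uniform maps $\Phi_i$. Database $s+1$ (cyclically) receives $v$. For each $i$, it sends $K-h_i-b_{s,i}$ parities of the subfiles $W_{i,j}$, $j\notin G_i$. All other queries are empty.

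**Decoding:** In every mode, the users obtain all $W_{i,j}$ with $j\notin G_i$. In mode 0, those with $j\in C_{0,i}$ come from subtracting the masked part of $A_S$ from the masked parts of the other answers.

Consider the holder of $Y_j$, who wants file $i=v_j$. This user knows $W_{i',j}$ for all $i'\ne i$, and so gets $W_{i,j}$ from the cache. The $h_i-1$ parities from database 1 give the other subfiles indexed by $G_i$. Finally, the user removes the mask from $U_i$.

**Rate:** Apart from the tail, the number of symbols sent for file $i$ in mode 0 is
$$(S-1)(h_i-1)+(S-1)(K-h_i-n)+Sn=(S-1)(K-1)+n.$$
In mode $s$ it is $(S-1)(h_i-1)+(S-1)(K-h_i)+n$, which is the same. Thus $L-ML$ bits are sent per file, and $R=N(1-M)$.

### B. Choice of the key

Let $\mathcal P_s$ be the set of all patterns for database $s$. Let $\mu_s(\cdot\mid v)$ be the uniform distribution on those compatible with $v$. This is the distribution of the pattern in mode 0. We have
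$$|\mathcal P_s|\,\mu_s(C\mid v)\le\prod_{i=1}^N\prod_{u=0}^{h_i-1}\frac{K-u}{K-u-b_{s,i}}\le B:=\Big(\frac K{K-w-b}\Big)^K.\tag{4}$$
By (3), $K-w-b\ge\max\{K/4,\ \rho K-2w\}$. Therefore
$$\log B\le K\log\frac1\rho+K\log\Big(1+\frac{8w}K\Big)\le K\log\frac1\rho+12w.\tag{5}$$

Define $\nu_s(C)=|\mathcal D|^{-1}\sum_v\mu_s(C\mid v)$. Put $\nu_s^+(C)=\nu_s(C)+1/|\mathcal P_s|$ if $\nu_s(C)>0$, and $\nu_s^+(C)=0$ otherwise. Let
$$\lambda=K^{-3},\qquad \varepsilon=\frac{\lambda}{40K},\qquad m=\lceil 6K^2B/\varepsilon^2\rceil.$$

The first lemma is a soft-covering statement in the spirit of [14]. It says that $m$ permutations make mode 0 almost private. The second will let the rare modes cancel the remaining error. The passage from approximate to exact uniformity is studied for group actions in [15].

**Lemma 1.** *There are permutations $\pi_1,\dots,\pi_m$ such that, for all $s$ and $\theta$, the distribution $\nu_{s,\theta}=\frac1m\sum_{t}\mu_s(\cdot\mid\theta\circ\pi_t^{-1})$ satisfies $|\nu_{s,\theta}-\nu_s|\le\varepsilon\nu_s^+$ pointwise.*

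**Lemma 2.** *Let $g$ be a distribution on $\mathcal D$ with $\big|\,|\mathcal D|\,g(v)-1\big|\le\frac1{18K}$ for all $v$. Then $g$ and $\nu_s$ have a coupling supported on compatible pairs.*

Both lemmas are proved in Appendix A.

The mode is $0$ with probability $1/(1+S\lambda)$, and then $\pi=\pi_t$ for a uniform $t\in[m]$. Each mode $s\ge1$ has probability $\lambda/(1+S\lambda)$, and then $\pi$ is uniform on all permutations.

It remains to choose the pattern in mode $s\ge1$. Fix $\theta$ and put
$$r=\nu_s+\varepsilon\nu_s^+-\nu_{s,\theta}.$$
By Lemma 1, $0\le r\le2\varepsilon\nu_s^+$. The total mass of $r$ is $\beta=\varepsilon\sum_C\nu_s^+(C)\le2\varepsilon$, which does not depend on $\theta$.

Spread the mass $r(C)$ equally over the vectors $v$ compatible with $C$. This gives a measure $\gamma'$ on compatible pairs $(v,C)$. Let $f$ be its $v$-marginal. Spreading $2\varepsilon\nu_s^+$ in the same way would give every $v$ the same mass, since permutations of $[K]$ preserve $\nu_s^+$ and act transitively on $\mathcal D$. Hence $0\le f(v)\le2\beta/|\mathcal D|$. The distribution
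$$g(v)=\frac{\lambda/|\mathcal D|-f(v)}{\lambda-\beta}$$
therefore satisfies $\big||\mathcal D|g(v)-1\big|\le\frac\beta{\lambda-\beta}\le\frac1{20K-1}\le\frac1{18K}$.

Let $\gamma''$ be the coupling given by Lemma 2, and let $\gamma=\gamma'+(\lambda-\beta)\gamma''$. The $v$-marginal of $\gamma$ is the constant $\lambda/|\mathcal D|$, and its $C$-marginal is $r+(\lambda-\beta)\nu_s$. In mode $s$, the users draw $C$ from the conditional distribution of $\gamma$ given $v$. Since $v$ is uniform in this mode, $(v,C)$ has distribution $\gamma/\lambda$.

**Theorem 1.** *Let $S\ge2$, $w\le K/4$, and let $0<M\le1/K$ be rational. The proposed scheme is private, has rate $N(1-M)$, and satisfies $H(\kappa)\le K\log(1/\rho)+O(w+\log K)$.*

*Proof.* Fix $\theta$. Database $s$ receives one of three kinds of query.

- A pattern query is sent in modes $0$ and $s$. In both, the maps are uniform and independent of the pattern. The probability of receiving the pattern $C$ is
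$$\frac{\nu_{s,\theta}(C)+r(C)+(\lambda-\beta)\nu_s(C)}{1+S\lambda}=\frac{(1+\lambda-\beta)\nu_s(C)+\varepsilon\nu_s^+(C)}{1+S\lambda}.$$
- A vector $v$ is sent in mode $s-1$ (mode $S$ if $s=1$), and it is uniform on $\mathcal D$.
- In the other modes the query is empty.

None of these probabilities depends on $\theta$, so the scheme is private. The rate was computed above. Finally,
$$H(\kappa)\le\log(S+1)+\log m+S\lambda\log K!\le\log B+O(\log K),$$
and (5) completes the proof. ∎

## III. Lower bound for small caches

Now consider an arbitrary scheme. A *realization* is a value of $(\kappa,\theta,Q_{1:S})$ of positive probability. Given a realization, the files are still independent and uniform, and the caches and answers are functions of the files. We write $\bar H$ and $\bar I$ for entropy and mutual information given the realization, divided by $L$. Put $A=A_{1:S}$ and
$$\xi=\sum_s\ell_s-N(1-M).$$

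**Lemma 3.** *In every realization $\xi\ge0$, and the following hold for every $i\in[N]$.*

1. $\sum_s\bar H(A_s\mid W_{-i})\ge1-M$.
2. *If $d_k=i$ and no user in a set $X$ demands $i$, then $\bar H(Z_k\mid A_s,W_{-i},Z_X)\ge M-K\xi$ for every $s$.*

*Proof.* Every file is decoded by some user, so $\bar H(W_i\mid A)\le M$ for all $i$. Also
$$NM-\xi\le\bar H(W_{1:N}\mid A)\le\bar H(W_i\mid A,W_{-i})+(N-1)M.$$
Hence
$$M-\xi\le\bar H(W_i\mid A,W_{-i})\le\bar H(W_i\mid A)\le M.\tag{6}$$
This gives $\xi\ge0$ and $\bar H(A\mid W_{-i})=1-\bar H(W_i\mid A,W_{-i})\ge1-M$, which implies 1).

For any user $l$, decodability and (6) give
$$\bar H(Z_l\mid A,W_{d_l})=\bar H(Z_l\mid A)-\bar H(W_{d_l}\mid A)\le\xi.$$
So $\bar H(Z_X\mid A,W_{-i})\le(K-1)\xi$. Since user $k$ decodes $W_i$,
$$\bar H(Z_k\mid A_s,W_{-i},Z_X)\ge\bar H(W_i\mid A,W_{-i},Z_X)\ge M-\xi-(K-1)\xi.\qquad∎$$

Lemma 3 restricts the demand vectors that are consistent with one query and one key. For $\Theta\subseteq\mathcal D$, call a sequence of users $k_1,\dots,k_a$ an *$i$-ladder* of $\Theta$ if, for every $t\le a$, some vector in $\Theta$ has entry $i$ at $k_t$ and entries other than $i$ at $k_1,\dots,k_{t-1}$.

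**Lemma 4.** *If every $i$-ladder of $\Theta$ has length at most $a_i$, for each $i\in[N]$, then*
$$|\Theta|\le|\mathcal D|\Big(\frac TK\Big)^K,\qquad\text{where}\quad T=w+\ln K+\sum_{i=1}^N\frac{a_ih_i}{K-w+1}.$$

The proof is in Appendix B. It adapts Radhakrishnan's proof [16] of Brégman's bound on the permanent.

**Theorem 2.** *Let $S\ge2$, $w\le K/4$ and $0<M\le1/K$. Every scheme with $R\le N(1-M)+M/K^4$ satisfies*
$$H(\kappa)\ge K\log\frac1\rho-O(w+\log K).$$

*Proof.* We may assume $\rho<1$. Call a realization *good* if $\xi\le M/K^2$, and *bad* otherwise. Since $\xi\ge0$ and $\mathbb E\xi\le M/K^4$, we have $\Pr(\text{bad})\le K^{-2}$.

For each $s$ and each value of $(\kappa,Q_s)$, let $\Theta_s$ be the set of demand vectors that occur with this value in some good realization. Let $a_{s,i}$ be the greatest length of an $i$-ladder of $\Theta_s$, and let $T_s$ be the corresponding number in Lemma 4.

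Take an $i$-ladder $k_1,\dots,k_a$ of $\Theta_s$. The quantity $\bar H(Z_{k_t}\mid A_s,W_{-i},Z_{k_1},\dots,Z_{k_{t-1}})$ depends only on $(\kappa,Q_s)$. For each $t$, we may therefore evaluate it in a good realization whose demand vector witnesses the $t$-th step of the ladder. By Lemma 3, it is at least $M(1-1/K)$. The chain rule gives
$$a_{s,i}\,M(1-1/K)\le\bar H(W_i\mid A_s,W_{-i})=1-\bar H(A_s\mid W_{-i}).\tag{7}$$

Average (7) over $s$ and use part 1) of Lemma 3. In every realization, good or bad,
$$\frac1S\sum_sa_{s,i}\le\frac K{K-1}\cdot\frac{1-(1-M)/S}{M}=\frac K{K-1}\Big(\rho K+\frac1S\Big).$$
Since $\sum_ih_i=K$ and $w\le K/4$, it follows that
$$\frac1S\sum_sT_s\le\rho K+O(w+\log K).\tag{8}$$

In a good realization, $\theta\in\Theta_s$. Conditioning on whether the realization is good, and using Lemma 4 and $T_s\ge1$, we get
$$\begin{aligned}H(\theta\mid\kappa,Q_s)&\le1+\log|\mathcal D|+K\,\mathbb E\Big[\mathbf 1_{\text{good}}\log\frac{T_s}K\Big]\\&\le1+\log|\mathcal D|+K\,\mathbb E\log\frac{T_s}K+\Pr(\text{bad})K\log K.\end{aligned}$$
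The last term is at most 1. By privacy, $H(\theta\mid Q_s)=\log|\mathcal D|$. Hence
$$H(\kappa)\ge I(\theta;\kappa\mid Q_s)\ge-K\,\mathbb E\log\frac{T_s}K-2.$$
Averaging over $s$, and applying Jensen's inequality and (8), gives
$$H(\kappa)\ge-K\log\Big(\rho+\frac{O(w+\log K)}K\Big)-2.$$
The theorem follows because $\rho\ge1/2$. ∎

Theorems 1 and 2 prove (1).

**Note 1.** The saving in key size needs a second database. Let $S=1$, $M>0$ and $R=N(1-M)$. Then $\xi=0$ in every realization, and the argument for (7) gives $a_{1,i}M\le M$. Any two different demand vectors produce a ladder of length two. So $(\kappa,Q_1)$ determines $\theta$, and $H(\kappa)\ge\log|\mathcal D|$. For $N=K$ and $M=1/K$, one database thus needs $\log K!$ secret bits, while two need only $K\pm O(\log K)$.

## IV. Large caches

In this section $N=K\ge2$ and $S\ge2$. For $0\le p\le1$, define
$$R_p(M)=\Big(1-\frac MN\Big)\frac S{S-1+p}.$$
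For $M\ge N-1$, the optimal non-private rate is $R_1(M)$ [5]. The optimal rate with known caches is $(1-\frac MN)(1+\frac1S+\dots+\frac1{S^{N-1}})$, which is achieved by the PD [4] and is just below $R_0(M)$.

### A. The proposed scheme

Let $t=\lceil pK\rceil$. Each file consists of $KS$ bits $W_{i,j}^s$, where $j\in[K]$ and $s\in[S]$.

**Placement phase:** The cache $Y_j$ contains the whole library except for the following bits:

- $W_{i,j}^1,\dots,W_{i,j}^S$ for $i\le t$;
- $W_{i,j}^1,\dots,W_{i,j}^{S-1}$ for $i>t$.

Its size $M_0$ satisfies $N-M_0=(S-1+t/K)/S$.

The key is a permutation $\pi$ whose restriction to every set of $t$ users is a uniformly random injection into $[K]$ (see [15] for such distributions). This requirement is a system of $\binom Kt\frac{K!}{(K-t)!}\le2^KK^t$ linear equations in the probabilities. The uniform distribution solves it, so there is a nonnegative basic solution, which has at most $2^KK^t$ nonzero entries. With this choice,
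$$H(\kappa)\le K+t\log K\le pK\log K+2K.$$

**Delivery phase:** Let $v=\theta\circ\pi^{-1}$. For each $j$ with $v_j>t$, let $\varphi_j$ be an independent, uniformly random binary linear form in the bits with second subscript $j$. Database $s$ sends the single bit $\bigoplus_jF_{j,s}$, where
$$F_{j,s}=\begin{cases}W_{v_j,j}^s&\text{if }v_j\le t,\\ \varphi_j\oplus W_{v_j,j}^s&\text{if }v_j>t,\ s<S,\\ \varphi_j&\text{if }v_j>t,\ s=S.\end{cases}$$
Its query consists of the indices $v^{-1}(1),\dots,v^{-1}(t)$ and the coefficient vectors of the remaining $F_{j,s}$.

**Decoding:** The holder of $Y_j$ knows $F_{j',s}$ for all $j'\neq j$, and so obtains $F_{j,1},\dots,F_{j,S}$. These determine the missing bits of the desired file.

**Theorem 3.** *Let $N=K\ge2$, $S\ge2$, $0\le p\le1$, and let $N-1+\frac1S\le M<N$ be rational. There is a private scheme with a permutation placement, rate at most $R_p(M)$, and $H(\kappa)\le pK\log K+2K$.*

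*Proof.* For every $\theta$, the $t$ indices in a query form a uniform injection, and the coefficient vectors are uniform and independent. So the scheme above is private. Its rate is $1/K$, and $M_0\le M$. Apply it to a fraction $(N-M)/(N-M_0)$ of each file, and store the rest of the library in every cache. The cache size becomes $M$ and the rate becomes $R_{t/K}(M)\le R_p(M)$. ∎

### B. Lower bound

**Theorem 4.** *Let $N=K\ge2$, $S\ge2$, $0\le p\le1$ and $0\le M<N$. Every scheme with rate at most $R_p(M)$ satisfies $H(\kappa)\ge pK\log K-4K$.*

*Proof.* With the notation of Section III, define
$$\eta_k(i)=\bar H(W_i\mid Z_k,W_{1:i-1}),\qquad y_{s,k}(i)=\frac{\bar I(W_i;A_s\mid Z_k,W_{1:i-1})}{\ell_s},$$
where $y_{s,k}=0$ if $\ell_s=0$. The function $\eta_k$ depends only on $\kappa$, and $y_{s,k}$ depends only on $(\kappa,Q_s)$. By the chain rule,
$$\sum_i\eta_k(i)\ge N-M,\qquad\sum_iy_{s,k}(i)\le1.$$
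User $k$ decodes $W_{d_k}$, so for every $s$,
$$\eta_k(d_k)=\bar I(W_{d_k};A\mid Z_k,W_{1:d_k-1})\le\ell_s\,y_{s,k}(d_k)+\sum_{s'\ne s}\ell_{s'}.$$
Put $X_s=\frac1K\sum_ky_{s,k}(d_k)\in[0,1]$. Sum over $s$, average over $k$, and take expectations given $\kappa$. Since $d_k$ is uniform given $\kappa$,
$$S\Big(1-\frac MN\Big)\le\sum_s\mathbb E\big[\ell_s(S-1+X_s)\mid\kappa\big].\tag{9}$$

We next show that $X_s$ is rarely large. Fix $\kappa$ and a query $q$, and regard $X_s$ as a function of $\theta\in\mathcal D$. We use $K^y\le1+(K-1)y$ for $y\in[0,1]$, and bound the sum over $\mathcal D$ by the sum over $[N]^K$. This gives
$$\frac1{K!}\sum_{\theta\in\mathcal D}K^{KX_s}\le\frac1{K!}\prod_{k=1}^K\sum_{i=1}^N\big(1+(K-1)y_{s,k}(i)\big)\le\frac{(2K)^K}{K!}\le(2e)^K.$$
Let
$$x_\kappa=\frac{\log(1/P(\kappa))+3K}{K\log K}.$$
By Markov's inequality, the fraction of $\theta\in\mathcal D$ with $X_s>x_\kappa$ is at most $(e/4)^KP(\kappa)$.

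The key is independent of $\theta$, and so is $Q_s$ by privacy. Hence
$$P(Q_s=q\mid\theta,\kappa)\le\frac{P(Q_s=q\mid\theta)}{P(\kappa)}=\frac{P(Q_s=q)}{P(\kappa)}.$$
Summing over $q$ and $\theta$, we obtain $\mathbb E[\ell_s\mathbf 1_{X_s>x_\kappa}\mid\kappa]\le(e/4)^K\,\mathbb E\ell_s$. Thus (9) implies
$$S\Big(1-\frac MN\Big)-(e/4)^KR\le(S-1+x_\kappa)\,\mathbb E\Big[\sum_s\ell_s\,\Big|\,\kappa\Big].$$
If the left side is positive, divide by $S-1+x_\kappa$, average over $\kappa$, and apply Jensen's inequality. This yields
$$S\Big(1-\frac MN\Big)\le R\Big(S-1+\frac{H(\kappa)+3K}{K\log K}+(e/4)^K\Big),$$
and the same inequality is immediate if the left side is not positive. Now use $R\le R_p(M)$ and $(e/4)^K\log K\le1$. ∎

Theorems 3 and 4 prove (2). In particular, at these cache sizes a key of $o(K\log K)$ bits cannot improve the rate of the PD by a constant factor.

## V. Comparison with the scheme in [1]

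The scheme in [1] has cache size $M=(NS^{N-1}-q)/(KS^{N-1})$, for an integer $q\ge(N-1)S^{N-1}$ defined there. Its rate simplifies to $N(1-M)$, so its memory-rate point lies in the range covered by (1).

**For $N=K$:** The estimates in [1, Appendix B] give $KM=2^{1-N}$ for $S=2$, and $KM>1-S^2(2/S)^N$ for $S\ge3$.

- For $S=2$, our construction has $n=K-1$ at this cache size. All patterns are then empty, so mode 0 alone is private and no key is needed. With $K+O(\log K)$ secret bits, the same line $R=N(1-M)$ is achieved up to $M=1/K$, a cache $2^{K-1}$ times larger.

- For fixed $S\ge3$ and large $K$, a secret is necessary at the point of [1]. By (1), its optimal size is $K\log\frac S{S-1}\pm O(\log K)$, compared with the $\log K!$ bits used there.

**For $N<K$:** In [1], the demands range over all vectors in which every file occurs. Any scheme that is private for this larger set is private for the balanced profile, where $w=\lceil K/N\rceil$. For $N\ge8$, Theorem 2 therefore gives the lower bound $K\log(1/\rho)-O(K/N+\log K)$ in that setting too.

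Our scheme does not hide the profile, so we do not claim a matching upper bound there. We observe that the scheme of [1] does not hide it either. For $N=3$ and $K=5$, the two users outside its base set are paired with the base set in the same way exactly when they want the same file, and the pairing is visible in the queries.

**Note 2.** Theorem 1 bounds the entropy of the key rather than its worst-case length, and the permutations in Lemma 1 are not explicit. The key size for intermediate caches, and the additional cost of hiding the profile, remain open.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Choose $\pi_1,\dots,\pi_m$ independently and uniformly, and fix $(s,\theta,C)$. If $\nu_s(C)=0$, there is nothing to prove.

Otherwise, by (4), the variables $\mu_s(C\mid\theta\circ\pi_t^{-1})$ lie in $[0,a]$ with $a=B/|\mathcal P_s|$. They are independent, with mean $\nu_s(C)$ and variance at most $a\nu_s(C)$. By Bernstein's inequality, their average deviates from the mean by more than $\tau=\varepsilon\nu_s^+(C)$ with probability at most
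$$2\exp\Big(-\frac{m\tau^2}{2a\nu_s(C)+2a\tau/3}\Big)\le2\exp\Big(-\frac{m\varepsilon^2\nu_s^+(C)}{3a}\Big)\le2\exp\Big(-\frac{m\varepsilon^2}{3B}\Big)\le2e^{-2K^2}.$$
There are at most $K\cdot K^K\cdot2^{K^2}\le4^{K^2}$ triples $(s,\theta,C)$. By the union bound, some choice works for all of them. ∎

*Proof of Lemma 2.* For $E\subseteq\mathcal D$, let $\Gamma(E)$ be the set of patterns compatible with some member of $E$. By the supply-demand form of Hall's theorem [17], the coupling exists if $g(E)\le\nu_s(\Gamma(E))$ for every $E$. Put $u=\min\{|E|,|\mathcal D\setminus E|\}$. The hypothesis gives
$$g(E)\le\frac{|E|+u/(18K)}{|\mathcal D|}.\tag{10}$$

Let $\partial E$ be the set of vectors outside $E$ that arise from a member of $E$ by exchanging two entries. We bound its size by the averaging argument of [18]. For a uniform permutation $\pi$ of the coordinates,
$$\mathbb E|\pi E\setminus E|=\frac{|E|\,|\mathcal D\setminus E|}{|\mathcal D|}\ge\frac u2.$$
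Every $\pi$ is a product of fewer than $K$ transpositions $\tau_l$, so $|\pi E\setminus E|\le\sum_l|\tau_lE\setminus E|\le K|\partial E|$. Hence $|\partial E|\ge u/(2K)$.

Let $v\in\partial E$, and suppose that exchanging the entries $v_j=i$ and $v_{j'}=i'\ne i$ gives $v'\in E$. A pattern drawn from $\mu_s(\cdot\mid v)$ is compatible with $v'$ when $j'\notin C_i$ and $j\notin C_{i'}$. By (3), this has probability at least $(1-\frac b{K-w})^2\ge\frac19$. For $v\in E$, we have $\mu_s(\Gamma(E)\mid v)=1$. Therefore
$$\nu_s(\Gamma(E))\ge\frac{|E|+|\partial E|/9}{|\mathcal D|}\ge\frac{|E|+u/(18K)}{|\mathcal D|}.$$
Together with (10), this proves the lemma. ∎

## Appendix B. Proof of Lemma 4

Assume $\Theta\ne\emptyset$. Fix an ordering $k_1,\dots,k_K$ of the users and a vector $\theta\in\Theta$. Let $r_i(t)$ be the number of users among $k_t,\dots,k_K$ who demand $i$. Let $\Lambda_t$ be the set of entries at $k_t$ of the vectors in $\Theta$ that agree with $\theta$ at $k_1,\dots,k_{t-1}$. Define
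$$V_t=\sum_{i\in\Lambda_t}\frac{r_i(t)}{K-t+1}.$$

Generate a member of $\Theta$ entry by entry, choosing $i\in\Lambda_t$ with probability proportional to $r_i(t)$. The vector $\theta$ is produced with probability
$$\frac{\prod_ih_i!}{K!\prod_tV_t}=\frac1{|\mathcal D|\prod_tV_t}.$$
By Gibbs' inequality, $\log|\Theta|\le\log|\mathcal D|+\mathbb E\sum_t\log V_t$, where $\theta$ is uniform on $\Theta$. Now average over a uniform ordering as well. By Jensen's inequality, it suffices to prove $\mathbb E\sum_tV_t\le T$ for each fixed $\theta$. The sum has two kinds of terms.

1. *Terms with $i=d_{k_t}$.* Here the mean of $r_i(t)$ is at most $1+(w-1)\frac{K-t}{K-1}$. These terms contribute at most
$$\sum_{t=1}^K\frac1{K-t+1}+(w-1)\le w+\ln K.$$

2. *Terms with $i\neq d_{k_t}$.* Fix $i$, and call the $K-h_i$ users who do not demand $i$ in $\theta$ *outsiders*. Condition on their relative order. Call an outsider *marked* if some vector in $\Theta$ has entry $i$ at this user and entries other than $i$ at all earlier outsiders. The marked users form an $i$-ladder, so there are at most $a_i$ of them. If $k_t$ is an outsider and $i\in\Lambda_t$, then $k_t$ is marked.

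   Consider a marked user, at the random position $t$. Let $z$ be the number of outsiders from this user onwards, so that $K-t+1\ge z$. Each of the $h_i$ users who demand $i$ comes after this user with probability $z/(K-h_i+1)$. Hence
$$\mathbb E\,\frac{r_i(t)}{K-t+1}\le\frac{\mathbb E\,r_i(t)}z=\frac{h_i}{K-h_i+1}.$$
   So these terms contribute at most $a_ih_i/(K-w+1)$ for each $i$.

Adding the contributions gives $\mathbb E\sum_tV_t\le T$. ∎
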